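# Asynchronous Stochastic Approximation Without Contracting Updates: Convergence, Rates, and an Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many reinforcement-learning algorithms seek the fixed point of an operator that they can only sample. A theorem of Szepesvári and Littman reduces the convergence of such an algorithm to that of a simpler process in which the value function used for look-ahead is frozen. The theorem needs no probabilistic model and no balance between update frequencies, but each update must contract with index below one; index one was left open. We extend the reduction, on finite state spaces, to updates that are monotone in the stored value and need not contract. Non-expansive updates converge whenever the limit operator strictly decreases the distance to its fixed point. If the limit operator is a contraction, the updates may have any Lipschitz constant $L$, subject to a condition that prevents escape to infinity. The error is then bounded by a geometric transient or a multiple of the frozen errors. For $d$ states and contraction index $\gamma$, the best multiplier grows like $(L/(1-\gamma))^{\Theta(d)}$. On countable state spaces the reduction already fails at index one. Finally, we characterize exactly the Lipschitz operators for which the reduction holds for all bounded processes.

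## 1 INTRODUCTION

The optimal value function of a Markov decision process (MDP) solves an equation $V^*=TV^*$, and the same is true in games and other generalized MDPs [14]. A learning agent does not know $T$. It builds operators $T_t$ from experience and computes

$$V_{t+1}=T_t(V_t,V_t). \tag{1}$$

The first argument is the stored value being revised, and the second is used for look-ahead. Holding the second argument at a function $Z$ gives the *frozen process*

$$U^Z_{t+1}=T_t(U^Z_t,Z). \tag{2}$$

This is usually a running average, and it is easy to show that it tends to $TZ$.

Szepesvári and Littman [14, Theorem 3.1] proved that convergence of (2) at $Z=V^*$ implies convergence of (1). Their key assumption is $F_t\le\gamma(1-G_t)$ with $\gamma<1$, where $G_t$ and $F_t$ measure the dependence of $T_t$ on its first and second arguments. They left open what happens when $\gamma=1$.

This paper treats that case, and also the case in which the constant exceeds one. Sampling errors can then be correlated with the movements of $V_t$, and the correlation can produce a drift that no frozen process detects. Classical averaging excludes such a drift because the iterate moves slowly. In an asynchronous process, however, some states may be revised arbitrarily often between two revisions of another, and the fast states may keep changing. We handle this by bounding the total movement of the fast states independently of how often they are revised.

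The rest of this section gives an example and the definitions. Section 2 presents the main theorem, an error bound, a lower bound, and the exact criterion. Section 3 gives applications, and Section 4 discusses earlier work. The longer proofs are in the appendices.

### 1.1 Q-LEARNING WITH WEIGHTED SAMPLES

Let $z$ range over finitely many state-action pairs. Let $\bigotimes$ be a non-expansion taking Q functions to value functions, such as maximization over actions. Consider the rule

$$Q_{t+1}(z)=(1-\alpha_t(z))Q_t(z)+\alpha_t(z)\Big(r_t(z)+\sum_y w_t(z,y)\,(\textstyle\bigotimes Q_t)(y)\Big). \tag{3}$$

Discounted Q-learning puts weight $\gamma$ on the observed next state, so each update contracts. Without discounting the weight is one.

With an importance ratio $\rho_t$ and a control variate based on a rough model $\hat P$, the weights are $\gamma\big(\rho_t1_{\{y=y_t\}}+(1-\rho_t)\hat P(z,y)\big)$. Some may be negative, and their absolute values may sum to more than one even on average. Contraction then appears only after cancellation between different time steps.

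### 1.2 LEARNING PROCESSES

Value functions are bounded real functions on a set $X$, and $\|\cdot\|$ is the max norm. Products of functions are taken pointwise. As in [14], $T_t$ *approximates $T$ at $Z$* if $\|U_t^Z-TZ\|\to0$.

Given functions $0\le G_t(x)\le1$ and $F_t(x)\ge0$, write $G_{a,b}=\prod_{u=a}^{b-1}G_u$. We call the sequence $T_t$ *regular* if the following hold for all arguments and all $x$.

1. If $U_1(x)\ge U_2(x)$, then
$$0\le T_t(U_1,V)(x)-T_t(U_2,V)(x)\le G_t(x)\,(U_1(x)-U_2(x)).$$
2. $|T_t(U,V)(x)-T_t(U,V')(x)|\le F_t(x)\,\|V-V'\|$.
3. For every $a$, $\|G_{a,t}\|\to0$ as $t\to\infty$.

The sequence has *gain* $L$ if

$$\sum_{u=a}^{b-1}F_u(x)\,G_{u+1,b}(x)\le L\qquad\text{for all }x\text{ and all }a<b. \tag{4}$$

The inequality $F_t\le L(1-G_t)$ implies (4) by telescoping. For questions of convergence, finitely many initial steps may be discarded.

Conditions 1 and 2 give, for $t>a$,

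$$\|V_t-U_t^Z\|\le\|G_{a,t}\|\,\|V_a-U_a^Z\|+L\max_{a\le u<t}\|V_u-Z\|. \tag{5}$$

They also show that frozen processes with a common initial value satisfy $\|U_t^Z-U_t^{Z'}\|\le L\|Z-Z'\|$. So if $X$ is finite and $T_t$ approximates $T$ everywhere, these processes converge uniformly on bounded sets of $Z$.

All our statements concern a single sample path. If their hypotheses hold with probability one, so do their conclusions. For finite $X$ and continuous $T$, the Lipschitz bound just given shows that approximation need only be checked on a countable dense set.

## 2 COMPUTING A FIXED POINT WITH UPDATES THAT DO NOT CONTRACT

### 2.1 THE MAIN THEOREM

**Theorem 1** *Let $V^*$ be a fixed point of $T$, and define $V_t$ by (1) from any $V_0$. Then $\|V_t-V^*\|\to0$ in each of the following cases.*

*(a) $X$ is arbitrary, $T_t$ approximates $T$ at $V^*$, and (4) holds with $L<1$. Condition 3 holds, Condition 2 holds for $V'=V^*$, and*
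$$|T_t(U_1,V^*)(x)-T_t(U_2,V^*)(x)|\le G_t(x)\,|U_1(x)-U_2(x)|.$$

*(b) $X$ is finite, $T_t$ is regular and approximates $T$ everywhere, $F_t\le1-G_t$, and*
$$\|TV-V^*\|<\|V-V^*\|\qquad\text{for all }V\ne V^*.$$

*(c) $X$ is finite, $T_t$ is regular with any finite gain and approximates $T$ everywhere, and $T$ is a contraction in a weighted max norm. In addition, either $\liminf_t\|V_t\|<\infty$, or the frozen processes can be initialized so that*
$$\sup_Z\frac{\|U_t^Z-TZ\|}{1+\|Z\|}\to0. \tag{6}$$

Part (a) contains Theorem 3.1 of [14] and is a simple extension of it. Parts (b) and (c) are the substance of the result. Part (b) is the case $\gamma=1$, and it assumes neither boundedness nor any uniformity in $Z$.

**Proof:** For (a), take $Z=V^*$ in (5), which needs only the stated hypotheses. With $a=0$ it gives
$$\max_{u\le t}\|V_u-V^*\|\le C+L\max_{u\le t}\|V_u-V^*\|$$
for a constant $C$. Hence $V_t$ is bounded. Letting $t\to\infty$ and then $a\to\infty$ in (5) shows that $m=\limsup\|V_t-V^*\|$ satisfies $m\le Lm$, so $m=0$.

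Part (b) is proved in Appendix C. Part (c) is derived from Theorem 2 in the next subsection. Q.E.D.

### 2.2 THE RATE OF CONVERGENCE

Since update frequencies are unrestricted, we measure time in rounds. Fix a starting time $a_0=s$, and let $a_{n+1}$ be the first $t$ with $\|G_{a_n,t}\|\le1/2$. *Round $n$* is the interval $[a_n,a_{n+1}]$.

**Theorem 2** *Let $|X|=d$. Let $T$ be a max-norm contraction with index $\gamma$ and fixed point $V^*$, and let $T_t$ be regular with gain $L\ge1$. Put*
$$q=1-\frac{1-\gamma}{8},\qquad \kappa=\frac{500L}{1-\gamma}.$$
*Suppose that $\|U_t^Z-TZ\|\le\eta_n$ whenever $t$ is in round $n$ and $\|Z-V^*\|\le D$. Suppose also that $\|V_s-V^*\|\le qD$ and $0<\kappa^{d+1}\eta_n\le D$ for all $n$. Then, for $t$ in round $n$,*

$$\|V_t-V^*\|\le\max\Big\{q^{n-1}\|V_s-V^*\|,\ \ \kappa^{d+1}\max_{j\le n}q^{n-j}\eta_j\Big\}. \tag{7}$$

**Proof:** See Appendix B. Q.E.D.

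The transient in (7) depends on neither $L$ nor $d$. If $\eta_{n+1}\ge q\eta_n$ for all $n$, the right side is $O(\eta_n)$, so the learning process inherits the rate of its frozen processes.

**Proof of Theorem 1(c):** Rescaling the coordinates turns a weighted max norm into the max norm. It preserves regularity, finiteness of the gain, and (6). We may also take $L\ge1$.

Suppose first that $\liminf\|V_t\|<\infty$. Choose $D$ such that $\|V_s-V^*\|\le qD$ for infinitely many $s$. The frozen processes converge uniformly on the ball of radius $D$ about $V^*$. Thus Theorem 2 applies for a sufficiently large such $s$, with $\eta_n\to0$.

Suppose instead that (6) holds. Choose $s$ after which the supremum in (6) is at most $1/(2\kappa^{d+1})$. Then take $D=\max\{1+\|V^*\|,\ \|V_s-V^*\|/q\}$. Again Theorem 2 applies with $\eta_n\to0$.

In both cases the right side of (7) tends to zero. Q.E.D.

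### 2.3 THE ROLE OF THE CONDITIONS

The exponential factor in (7) cannot be avoided. Consider all processes in the setting of Theorem 2 whose frozen errors are at most $\eta$ for every $Z$ and $t$. Let $C(d,L,\gamma)$ be the supremum of $\limsup_t\|V_t-V^*\|/\eta$ over these processes.

**Theorem 3** *For $L\ge1$,*
$$\frac1{1-\gamma}\sum_{j=0}^{d-1}\Big(\frac{L-\gamma}{1-\gamma}\Big)^j\ \le\ C(d,L,\gamma)\ \le\ \Big(\frac{500L}{1-\gamma}\Big)^{d+1}.$$
*In particular, $\log C=\Theta\big(d\log\frac{L}{1-\gamma}\big)$ uniformly over $d\ge2$, $L\ge3$ and $0\le\gamma<1$.*

**Proof:** The upper bound follows from Theorem 2. For the lower bound, we make each state amplify the oscillation of its predecessor.

Let $X=\{1,\dots,d\}$, $TV=\gamma V$ and $0<\theta<1$. Define
$$h_0=0,\qquad h_k=\theta\,\frac{\theta\eta+(L-\gamma)h_{k-1}}{1-\gamma}.$$
Let $c_1=0$. For $k>1$, let $c_k(V)$ be $L-\gamma$ times the projection of $V(k-1)$ onto $[-h_{k-1},h_{k-1}]$. Choose $0<\alpha<1$ with $\alpha(L-\gamma)\max_{k\le d}h_k\le(1-\theta)\eta$.

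For signs $\sigma,\tau$, the step $(k,\sigma,\tau)$ changes only state $k$, by
$$T_t(U,V)(k)=(1-\alpha)U(k)+\alpha\big(\gamma V(k)+\sigma\theta\eta+\tau c_k(V)\big).$$
It satisfies Conditions 1 and 2 with $F_t=L(1-G_t)$.

Define procedures recursively. $\mathrm{Drive}(0,\sigma)$ does nothing. $\mathrm{Drive}(k,\sigma)$ executes the block
$$\mathrm{Drive}(k-1,\sigma);\quad(k,\sigma,+);\quad\mathrm{Drive}(k-1,-\sigma);\quad(k,\sigma,-)$$
one or more times, until $\sigma V(k)\ge h_k$.

By induction on $k$, both displayed steps encounter $\tau c_k(V)=\sigma(L-\gamma)h_{k-1}$. The recursive calls do not change state $k$. So $\sigma V(k)$ approaches $h_k/\theta>h_k$ geometrically, and the procedure terminates.

Repeat $\mathrm{Drive}(d,+)$ forever. Every state is updated infinitely often, so Condition 3 holds, and $\limsup\|V_t\|\ge h_d$.

Start the frozen process at $U_0^Z=TZ$. The terms $\sigma\theta\eta$ contribute at most $\theta\eta$ to its error at state $k$. The terms $\tau c_k(Z)$ contribute an alternating sum with geometrically decreasing weights, of absolute value at most $\alpha|c_k(Z)|\le(1-\theta)\eta$. All frozen errors are therefore at most $\eta$. As $\theta\to1$, $h_d/\eta$ tends to the stated lower bound. Q.E.D.

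The following examples show why the additional hypotheses in Theorem 1(b) and (c) are present.

*Finite state space.* Let $X=\{1,2,\dots\}$, $T=0$ and $L=1$. In stage $n$, use the construction above with $d=2n$ and $\eta=1/n$, choosing $\theta$ so that $h_d\ge1$. Let states $2n,\dots,1$ play the roles of $1,\dots,d$. Run $\mathrm{Drive}(d,+)$ once, and then apply the operator $T_t\equiv0$.

This sequence is regular and has $F_t\le1-G_t$. Its frozen processes tend to zero uniformly in both $x$ and $Z$. Yet $V_t(1)$ equals zero infinitely often and is at least one infinitely often. So the bound $L<1$ in part (a) is sharp.

*Monotonicity in the stored value.* With one state, let $T_t(U,V)=-(U+V)/2$ and $F_t=G_t=1/2$. This approximates the contraction $TV=-V/3$, but $V_{t+1}=-V_t$.

*Approximation away from $V^*$.* The operators $T_t(U,V)=V$ approximate $T=0$ at $V^*=0$, but $V_t$ never moves.

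*A condition at infinity in (c).* With one state, $T_t(U,V)=4\max(V-2^t,0)$ is regular and approximates $T=0$ everywhere. From $V_0=2$ it produces $V_t=2^{t+1}$.

### 2.4 AN EXACT CRITERION

We now determine the operators for which the reduction holds at every finite gain. A *relaxation* of $T$ is a sequence

$$v_{t+1}=(1-\lambda_t)v_t+\lambda_t(Tv_t+\zeta_t)+\chi_t, \tag{8}$$

where $0\le\lambda_t(x)\le1$, $\|\zeta_t\|\to0$ and $\sum_t\|\chi_t\|<\infty$. It uses the true operator $T$, up to vanishing additive errors. We do not require $\sum_t\lambda_t(x)=\infty$, so some states may be abandoned. We say that $T$ *settles* if every bounded relaxation of $T$ converges.

**Theorem 4** *Let $X$ be finite and let $T$ be Lipschitz. The following are equivalent.*

*(i) $T$ settles.*

*(ii) For every regular sequence of finite gain that approximates $T$ everywhere, every bounded solution of (1) converges to a fixed point of $T$.*

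*If $T$ does not settle, then (ii) fails for a sequence of the form $T_t(U,V)=(1-\alpha_t)U+\alpha_tf_t(V)$ with uniformly Lipschitz $f_t$.*

**Proof:** See Appendix D. Q.E.D.

Here $T$ need not be a non-expansion, and its fixed point need not be unique. Abandoned states enter the criterion even though Condition 3 forbids the learner to abandon any. The reason is that sampling errors can hold some states still while the others move.

For example, let $T(v_1,v_2)=(0,p)$, where $p$ is the projection of $v_2$ onto $[-|v_1|/2,|v_1|/2]$. Then $\|Tv\|\le\|v\|/2$, so non-expansive updates converge by Theorem 1(b). But $T$ does not settle: if $v_1$ is abandoned at $1$, vanishing errors can move $v_2$ back and forth across $[-1/2,1/2]$. Contraction toward $V^*$ alone therefore does not suffice for large gains.

## 3 APPLICATIONS

### 3.1 CONVERGENCE OF Q-LEARNING WITH WEIGHTED SAMPLES

Return to rule (3), with $0\le\alpha_t(z)\le1$ and $\sum_t\alpha_t(z)=\infty$. For a sequence $f_t$, define its running average by $\bar f_0=0$ and $\bar f_{t+1}=(1-\alpha_t)\bar f_t+\alpha_tf_t$. Put $m_t(z)=\sum_y|w_t(z,y)|$.

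**Theorem 5** *Suppose that $\bar r_t\to R$, $\bar w_t\to P$, and $\bar m_t$ is bounded. Suppose that $KQ=R+P\bigotimes Q$ is a contraction in a weighted max norm. Then $Q_t$ converges to the fixed point of $K$.*

**Proof:** The updates are regular with $G_t=1-\alpha_t$ and $F_t=\alpha_tm_t$, and they have gain $\sup_t\|\bar m_t\|$. The frozen process started at zero satisfies
$$U_t^Z-KZ=(\bar r_t-R)+(\bar w_t-P)\textstyle\bigotimes Z.$$
Since $\|\bigotimes Z\|\le\|\bigotimes0\|+\|Z\|$, condition (6) holds. Theorem 1(c) applies. Q.E.D.

Any discount factor is included in $P$. The contraction hypothesis also holds for undiscounted MDPs in which all policies are proper [16], a case listed as future work in [14]. The data may have any dependence structure, and the pairs may be visited at unrelated frequencies. Theorem 2 bounds the error of $Q_t$ in terms of the errors of $\bar r_t$ and $\bar w_t$.

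### 3.2 UNDISCOUNTED GENERALIZED MDPS

An undiscounted generalized MDP with monotone summary operators has a dynamic-programming operator that is monotone and non-expansive. For such operators, the criterion of Theorem 4 can be read from the Bellman equations. Write $1_S$ for the indicator function of $S\subseteq X$.

**Theorem 6** *Let $X$ be finite and let $T$ be a monotone non-expansion. Then $T$ fails to settle if and only if there are a nonempty set $S$, a function $V$ and a number $\theta>0$ such that both $W=V$ and $W=V+\theta1_S$ satisfy $TW=W$ on $S$.*

**Proof:** Suppose such $S$, $V$ and $\theta$ exist, and let $0\le s\le\theta$. Comparing with the two endpoints and using non-expansiveness shows that $T(V+s1_S)=V+s$ on $S$. Let $s_t$ oscillate across $[0,\theta]$ with vanishing increments. Then $V+s_t1_S$ is a bounded, nonconvergent relaxation with $\lambda_t=1_S$.

Conversely, let $v_t$ be a bounded, nonconvergent relaxation. Put $u=\liminf v_t$ and $w=\limsup v_t$, pointwise. Let $m=\|w-u\|>0$ and $S=\{x:w(x)-u(x)=m\}$.

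For $x\in S$ we have $\sum_t\lambda_t(x)=\infty$, since otherwise $v_t(x)$ would converge. Monotonicity and continuity give $\limsup Tv_t\le Tw$ and $\liminf Tv_t\ge Tu$. It follows from (8) that $w\le Tw$ and $u\ge Tu$ on $S$.

For all sufficiently small $\theta\ge0$, the function $W=u+\theta1_S$ satisfies $\|W-u\|=\theta$ and $\|W-w\|=m-\theta$. On $S$, therefore,
$$W=w-(m-\theta)\le Tw-(m-\theta)\le TW\le Tu+\theta\le W.$$
Take $V=u$. Q.E.D.

Consider an ordinary undiscounted MDP, with termination represented by substochastic transitions, and suppose that its operator fails to settle. At $x\in S$, an action $a$ that is greedy for $V+\theta1_S$ satisfies
$$V(x)+\theta=R(x,a)+\sum_yP(x,a,y)V(y)+\theta P(x,a,S)\le V(x)+\theta P(x,a,S).$$
Equality must hold throughout. These actions therefore keep the process in $S$ and earn zero average reward. Consequently, Theorem 4(ii) holds whenever no stationary policy has a closed class with zero average reward.

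## 4 CONCLUSIONS

### 4.1 RELATED WORK

The closest result is the theorem of Szepesvári and Littman [14], published in journal form in [15]. The two-argument operators and the comparison with a frozen process are theirs. Kara and Yüksel [8] use a related comparison for discounted Q-learning in non-Markovian environments. Wainwright [17] bounds the error of synchronous iterations by a noise process at the fixed point. All of these arguments use contraction of the individual updates.

Jaakkola, Jordan and Singh [7] and Tsitsiklis [16] allow arbitrary update frequencies and require contraction only of the conditional mean given the past. Yu and Bertsekas [18] prove boundedness for stochastic shortest path problems in this setting, and Qu and Wierman [13] obtain finite-time bounds under regular exploration. These results rest on martingale noise. We make no assumption on conditional means. Theorem 3 and the example in Section 2.4 show the cost of dropping it: the constant becomes exponential, and contraction toward $V^*$ no longer suffices. Our theorems therefore do not subsume the martingale results.

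The ODE method treats dependent noise and expansive updates when the learning rates are related. Liu, Chen and Zhang [10] use a single sequence of rates, and Mahadevan et al. [12] use two ordered timescales. The asynchronous theory of Borkar [4] and of Yu, Wan and Sutton [19] requires each component to be updated a positive fraction of the time. Non-expansive limit operators are studied under probabilistic noise assumptions in [1, 3, 5]. To our knowledge, Theorem 1(b) and (c) and Theorems 2–4, which impose no relation among the learning rates, have not appeared before.

Several of our tools are borrowed. Freezing the argument piecewise and summing by parts is classical averaging [9]. Rounds are standard in asynchronous computation [2]. Truncated variation is due to Łochowski [11]. Induction on the number of active operators is familiar from work on products of projections; see Güntürk and Thao [6].

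### 4.2 FUTURE WORK

Theorem 4 concerns bounded processes and all finite gains at once. We do not have an exact criterion for one prescribed gain, or for boundedness. The exponents $d-1$ and $d+1$ in Theorem 3 leave a gap, and we have not optimized the constant 500. Communication delays are also not treated.

### 4.3 CONCLUSION

With gain below one, the reduction to frozen processes holds on every state space. From gain one onward it fails on infinite state spaces, but it survives on finite ones under conditions on the limit operator. For bounded processes of arbitrary finite gain, the exact condition is that the limit operator settles.

## A TWO COMPARISON LEMMAS

Throughout the appendices, $|X|=d$ and $T_t$ is regular with gain $L\ge1$. Intervals are finite intervals of integers. We call $Z$ *$\eta$-accurate* on an interval if $\|U_t^Z-TZ\|\le\eta$ throughout it.

**Measuring movement.** A *chain* in an interval $I$ is a list $s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n$ of its points. For a sequence $v$, define
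$$\operatorname{Var}_\rho(v;I)=\max_{\text{chains}}\sum_i\big(\|v_{t_i}-v_{s_i}\|-\rho\big)_+ .$$
Let $J_\delta(v;I)$ be the largest $n$ for which some chain has all $n$ increments greater than $\delta$. The following facts are immediate from the definitions.

- $\operatorname{Var}_\rho$ is nonincreasing in $\rho$, and superadditive over intervals that overlap only at endpoints.
- $\operatorname{Var}_\rho$ is subadditive over groups of coordinates.
- $\|v_t-v_s\|\le\rho+\operatorname{Var}_\rho(v;I)$ for $s,t\in I$.
- $J_{\rho+\theta}(v;I)\le\operatorname{Var}_\rho(v;I)/\theta$.

The *$\delta$-staircase* of $V$ on $[a,b]$ is defined by $Z_a=V_a$ and, for $a<t<b$, by $Z_t=Z_{t-1}$ if $\|V_t-Z_{t-1}\|\le\delta$ and $Z_t=V_t$ otherwise. It stays within $\delta$ of $V$ and changes at most $J_\delta(V;[a,b])$ times.

**Slow states and rounds.** A state $x$ is *slow* on $[a,b]$, where $a<b$, if $G_{a,b-1}(x)>1/2$. It is then slow on every subinterval.

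For nonempty $S\subseteq X$, divide $[a,b]$ into *$S$-rounds* $[a_j,a_{j+1}]$ as follows. Put $a_0=a$. While $a_j<b$, let $a_{j+1}$ be the first $t\le b$ such that $G_{a_j,t}(x)\le1/2$ for all $x\in S$, and call the round *complete*. If there is no such $t$, put $a_{j+1}=b$. All rounds except possibly the last are complete. By minimality, on every $S$-round some state of $S$ is slow.

**The basic identity.** For any $Z$, Conditions 1 and 2 give

$$V_{t+1}-U_{t+1}^Z=g_t(V_t-U_t^Z)+\varphi_t,\qquad0\le g_t\le G_t,\quad|\varphi_t|\le F_t\|V_t-Z\|, \tag{9}$$

where $\varphi_t=T_t(V_t,V_t)-T_t(V_t,Z)$. We write $g_{a,b}=\prod_{u=a}^{b-1}g_u$.

The first lemma says that a slow state cannot move much.

**Lemma 1** *If $x$ is slow and $Z$ is $\eta$-accurate on $I=[a,b]$, then*
$$\operatorname{Var}_{2\eta}(V(x);I)\le|V_a(x)-TZ(x)|+\eta+6L\max_{a\le t<b}\|V_t-Z\|.$$

**Proof:** By (4) and slowness, $\sum_{t=a}^{b-2}F_t(x)\le2L$. Also $F_{b-1}(x)\le L$.

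Put $Y_t=V_t(x)-U_t^Z(x)$. By (9),
$$|Y_{t+1}-Y_t|\le(1-g_t(x))|Y_t|+|\varphi_t(x)|\le|Y_t|-|Y_{t+1}|+2|\varphi_t(x)|.$$
Summing, the total variation of $Y$ is at most $|Y_a|+6L\max_t\|V_t-Z\|$. Each increment of $V(x)$ differs from the corresponding increment of $Y$ by at most $2\eta$. Q.E.D.

The second lemma compares $V$ with a process driven by the true operator.

**Lemma 2** *Let $Z_a,\dots,Z_{b-1}$ be $\eta$-accurate on $[a,b]$. Call $u\in(a,b)$ a switch if $Z_u\ne Z_{u-1}$. There are $0\le g_t\le G_t$ such that the process*
$$W_a=V_a,\qquad W_{t+1}=g_tW_t+(1-g_t)TZ_t$$
*satisfies, pointwise and for $a\le t\le b$,*

$$|V_t-W_t|\le\sum_{u=a}^{t-1}F_u\,g_{u+1,t}\|V_u-Z_u\|+2\eta\Big(1+\sum_{\text{switches }u<t}g_{u,t}\Big). \tag{10}$$

*If each $S$-round has at most $n$ switches in $(a_j,a_{j+1}]$, then the last sum is at most $3n$ on $S$.*

**Proof:** Use (9) with $Z=Z_t$, and put $\xi_t^Z=U_t^Z-TZ$. Then
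$$V_{t+1}-W_{t+1}=g_t(V_t-W_t)+\varphi_t+\xi_{t+1}^{Z_t}-g_t\xi_t^{Z_t}.$$
Unroll this recursion. The terms $\varphi_u$ give the first sum in (10). For $t>a$, the other terms add up to
$$\xi_t^{Z_{t-1}}-g_{a,t}\xi_a^{Z_a}+\sum_{a<u<t}g_{u,t}\big(\xi_u^{Z_{u-1}}-\xi_u^{Z_u}\big).$$
Only switches contribute to this last sum, which proves (10).

Now let $t\in(a_j,a_{j+1}]$. A switch $u$ in round $j-i$, with $i\ge1$, is separated from $t$ by $i-1$ complete rounds. Hence $g_{u,t}\le2^{-(i-1)}$ on $S$. The sum is at most $n(1+1+\frac12+\dots)=3n$. Q.E.D.

## B PROOF OF THE ERROR BOUND

We use the notation of Theorem 2. Put $\beta=1-\gamma$, and let $\mathcal B$ be the ball of radius $D$ about $V^*$.

For $S\subseteq X$, let $P_SV$ be the function $p$ that equals $V$ off $S$ and satisfies $Tp=p$ on $S$. It exists and is unique because $T$ is a contraction. On $S$ we have $|P_SV-P_SV'|\le\gamma\|P_SV-P_SV'\|$, and so

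$$\|P_SV-P_SV'\|\le\max_{x\notin S}|V(x)-V'(x)|, \tag{11}$$

where an empty maximum is zero. Since $P_SV^*=V^*$, the map $P_S$ takes $\mathcal B$ into itself.

Put $e_S(V)=\|V-P_SV\|$. If $S'\subseteq S$, then $P_{S'}P_S=P_S$, and (11) gives $e_{S'}(V)\le2e_S(V)$.

Fix $\eta>0$. Call $I=[a,b]$, with $a<b$, *good* if $V_t\in\mathcal B$ for $a\le t<b$ and every $Z\in\mathcal B$ is $\eta$-accurate on $I$. Define
$$\ell_S(I)=\operatorname{Var}_{2\eta}(V|_{X\setminus S};I),\qquad\rho_k=\kappa^{k+1}\eta,$$
with $\ell_X=0$.

**Lemma 3** *Let $I=[a,b]$ be good and let $|S|=k$. Write $e=e_S(V_a)$ and $\ell=\ell_S(I)$. Then*

$$\operatorname{Var}_{\rho_k}(V;I)\le\kappa^k(e+\ell). \tag{12}$$

*Suppose in addition that some state of $S$ is slow on $I$, and put*
$$M=\max\Big\{\rho_k/4,\ \ell,\ \max_{t\in I}\|V_t-P_SV_a\|\Big\}.$$
*Then*

$$\operatorname{Var}_{\rho_{k-1}}(V;I)\le11L\kappa^{k-1}M, \tag{13}$$

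$$M\le\max\{\rho_k/4,\ (e+\ell)/q\}, \tag{14}$$

*and, if $G_{a,b}\le1/2$ on $S$,*

$$e_S(V_b)\le q^2M+\ell. \tag{15}$$

**Proof:** We use induction on $k$. For $k=0$, (12) holds because $\rho_0\ge2\eta$. Let $k\ge1$ and assume (12) for $k-1$. We prove (13)–(15) for $k$, and then (12).

*Step 1: proof of (13).* Let $p=P_SV_a\in\mathcal B$, and let $x\in S$ be slow. Note that $e\le M$ and $2\eta\le\beta M/8$. Since $Tp(x)=p(x)$, Lemma 1 with $Z=p$ gives
$$\ell_{S\setminus\{x\}}(I)\le\ell+e+\eta+6LM\le9LM.$$
Also $e_{S\setminus\{x\}}(V_a)\le2M$. Inequality (12) for $S\setminus\{x\}$ now gives (13).

*Step 2: proof of (14) and (15).* Let $Z_t$ be the $\delta$-staircase of $V$, with $\delta=\rho_{k-1}+\beta M/(16L)$. Its values lie in $\mathcal B$. By (13), it has at most $176L^2\kappa^{k-1}/\beta$ switches. Lemma 2 and (4) give
$$\|V_t-W_t\|\le\frac{\beta M}{16}+L\kappa^k\eta+\frac{354L^2\kappa^{k-1}\eta}{\beta}.$$
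Substituting $L=\beta\kappa/500$ and $\kappa^{k+1}\eta\le4M$, we obtain
$$\|V_t-W_t\|\le\beta M\Big(\frac1{16}+\frac4{500}+\frac{1416}{500^2}\Big)\le\frac{\beta M}8.$$

For $y\in S$ we have $|TZ_t(y)-p(y)|\le\gamma\|Z_t-p\|\le\gamma M$. With $\pi=g_{a,t}(y)$, it follows that

$$|V_t(y)-p(y)|\le\pi e+(1-\pi)\gamma M+\beta M/8. \tag{16}$$

For $y\notin S$ we have $p(y)=V_a(y)$, so

$$|V_t(y)-p(y)|\le\ell+2\eta\le\ell+\beta M/8. \tag{17}$$

If $M>\rho_k/4$, these bounds imply $M\le\max\{e,\gamma M,\ell\}+\beta M/8$. Since $q=1-\beta/8>\gamma$, we get $qM\le\max\{e,\ell\}$. This proves (14).

If $G_{a,b}\le1/2$ on $S$, then at $t=b$ the right side of (16) is at most $(1-3\beta/8)M$. By (11) and (17), $\|P_SV_b-p\|\le\ell+\beta M/8$. Since $V_b=P_SV_b$ off $S$,
$$e_S(V_b)\le(1-\beta/4)M+\ell\le q^2M+\ell.$$

*Step 3: proof of (12).* Let $I$ be any good interval, and divide it into $S$-rounds $I_j=[a_j,a_{j+1}]$. Steps 1 and 2 apply to each round. Denote the corresponding quantities by $M_j$, $\ell_j$ and $p_j$, and put $y_j=M_j-\rho_k/4\ge0$. By (14) and (15),
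$$y_0\le(e+\ell_0)/q,\qquad y_{j+1}\le qy_j+(\ell_j+\ell_{j+1})/q.$$
Since $\sum_j\ell_j\le\ell$ and $q\ge7/8$,

$$\sum_jy_j\le\frac{e+2\ell}{q(1-q)}\le\frac{19(e+\ell)}\beta. \tag{18}$$

Assign the times in $[a_j,a_{j+1})$ to round $j$, and assign $b$ to the last round. Take any chain in $I$. We bound the contributions of its pairs to $\operatorname{Var}_{\rho_k}$ in two groups.

A pair inside round $j$ has increment at most $2M_j$. It contributes only if $M_j>\rho_k/2$, and then $M_j<2y_j$. By (13), all such pairs together contribute at most $22L\kappa^{k-1}y_j$.

A pair that starts in round $i$ and ends in round $j>i$ has increment at most
$$M_i+M_j+\|p_i-p_j\|\le\rho_k/2+y_i+y_j+2\eta+\ell_S([a_i,a_j]),$$
by (11). Since $2\eta\le\rho_k/2$, it contributes at most $y_i+y_j+\ell_S([a_i,a_j])$. For different pairs of this kind, the intervals $[a_i,a_j]$ overlap only at endpoints, and each index occurs at most twice. Together these pairs contribute at most $2\sum_jy_j+\ell$.

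Adding the two groups and using (18),
$$\operatorname{Var}_{\rho_k}(V;I)\le24L\kappa^{k-1}\cdot\frac{19(e+\ell)}\beta+\ell\le\frac{457L}\beta\kappa^{k-1}(e+\ell)\le\kappa^k(e+\ell).$$
Q.E.D.

**Proof of Theorem 2:** Let $m_n$ be the right side of (7). Then $m_n\le D$ and $m_{n+1}\ge qm_n$. We show by induction that $\|V_{a_n}-V^*\|\le qm_n$. This is true for $n=0$.

Assume it for $n$. Apply Lemma 3 with $S=X$ and $\eta=\eta_n$ to $[a_n,b]$, successively for $b=a_n+1,\dots,a_{n+1}$. Here $P_XV_{a_n}=V^*$ and $\ell=0$, and some state is slow. Each application of (14) gives $M\le m_n\le D$. Thus $V_b\in\mathcal B$, and the next interval is good. This proves (7) on round $n$.

Finally, (15) gives $\|V_{a_{n+1}}-V^*\|\le q^2m_n\le qm_{n+1}$. Q.E.D.

## C CONVERGENCE UNDER NON-EXPANSIVE UPDATES

We prove Theorem 1(b), where $L=1$. We cannot use frozen processes near $V_t$, because $V_t$ is not known to be bounded. Instead we use the corners of finitely many small cubes about $V^*$.

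Translate so that $V^*=0$, and fix $h_0>0$. For $k=1,\dots,d$, define
$$h_k=\frac18\min_{\sigma\in\{-1,1\}^X}\big(h_{k-1}-\|T(h_{k-1}\sigma)\|\big).$$
By hypothesis, $0<h_k<h_{k-1}$. Put $\eta=h_d/(100d)$. Choose $s$ after which $0$ and all the functions $h_k\sigma$ are $\eta$-accurate.

Let $I=[a,b]$ with $s\le a<b$, and let $D\ge4h_0$ be any bound for $\|V_t\|$ on $I$. A *$k$-cover* of $I$ is a sequence of sign vectors $\sigma_t$, $t\in I$, in which each coordinate changes at most 32 times and
$$\sigma_t(x)V_t(x)\ge2h_k-D\qquad\text{for all }x\text{ and }t.$$
A $k$-cover satisfies $\|V_t-h_k\sigma_t\|\le D-h_k$. Every $(k-1)$-cover is a $k$-cover.

**Lemma 4** *Suppose that $|S|=k$ and that every state outside $S$ is slow on $I$. Then $I$ has a $k$-cover. Moreover,*

$$|V_t(x)|\le D-2h_k\qquad\text{whenever }x\in S,\ t\in I\text{ and }G_{a,t}(x)\le1/2. \tag{19}$$

**Proof:** First consider a slow state $x$. Start with the sign of $V_a(x)$, and change sign at time $t$ only when $\sigma_{t-1}(x)V_t(x)<-D/2$. Then $\sigma_t(x)V_t(x)\ge-D/2\ge2h_0-D$ at all times.

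Each change requires a move of more than $D/2$ since the previous change, or since time $a$. Lemma 1 with $Z=0$ gives $\operatorname{Var}_{2\eta}(V(x);I)\le8D$. Since $2\eta\le D/4$, there are at most 32 changes. This supplies the signs outside $S$, and it proves the case $k=0$.

Now let $k\ge1$. On each $S$-round some state of $S$ is slow, so by induction each round has a $(k-1)$-cover, with the same $D$. For $a_j\le t<a_{j+1}$, put $Z_t=h_{k-1}\sigma_t$, using the cover of round $j$. There are at most $33d$ switches per round, and
$$\|V_t-Z_t\|\le D-h_{k-1},\qquad\|TZ_t\|\le h_{k-1}-8h_k.$$

Apply Lemma 2 at $x\in S$, and put $\pi=g_{a,t}(x)$. Since $F_u\le1-G_u\le1-g_u$, we have $\sum_{u=a}^{t-1}F_u(x)g_{u+1,t}(x)\le1-\pi$. Therefore
$$\begin{aligned}|V_t(x)|&\le\pi D+(1-\pi)(h_{k-1}-8h_k)+(1-\pi)(D-h_{k-1})+2\eta(1+99d)\\&\le D-8(1-\pi)h_k+2h_d.\end{aligned}$$
When $\pi\le1/2$, this gives (19).

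To construct the signs on $S$, use the cover of the first round during that round, and keep the signs constant afterward. If there are later rounds, the first is complete, and (19) shows that either sign is admissible from then on. Q.E.D.

To finish the proof of Theorem 1(b), fix $a\ge s$ and choose $a'$ with $\|G_{a,a'}\|\le1/2$. For $b\ge a'$, apply the lemma with $S=X$ and
$$D=\max\Big\{4h_0,\ \max_{a\le t\le b}\|V_t\|\Big\}.$$
It gives $\|V_t\|\le D-2h_d$ on $[a',b]$. So the maximum defining $D$ is not attained on $[a',b]$, and $D$ does not depend on $b$. Hence $V_t$ is bounded.

Let $m=\limsup\|V_t\|$. We have shown that $m\le\max\{4h_0,\sup_{t\ge a}\|V_t\|\}-2h_d$ for every $a\ge s$. Letting $a\to\infty$ gives $m\le\max\{4h_0,m\}-2h_d$, so $m\le4h_0$. Since $h_0$ was arbitrary, $m=0$. Q.E.D.

## D PROOF OF THE EXACT CRITERION

Let $\Lambda\ge1$ be a Lipschitz constant for $T$. An *$\epsilon$-path* is a finite sequence satisfying (8) with $\|\zeta_t\|\le\epsilon$ and $\chi_t=0$. We show that both statements of Theorem 4 are equivalent to the following property.

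$(\ast)$ *For every ball $\mathcal K$ and every $\delta>0$, there are $\epsilon>0$ and $N<\infty$ such that every $\epsilon$-path in $\mathcal K$ has $J_\delta\le N$.*

We use the fact that a sequence $v$ is Cauchy if, for every $\delta>0$, there is an $s$ such that $J_\delta(v;[s,b])$ is bounded in $b$.

### D.1 CONVERGENCE OF RELAXATIONS

Assume $(\ast)$, and let $v_t$ be a bounded relaxation. Let $\mathcal K$ contain every point within distance one of the sequence. Given $\delta$, take $\epsilon$ and $N$ from $(\ast)$.

Define $y_s=0$ and $y_{t+1}=(1-\lambda_t)y_t+\chi_t$, so that $\|y_t\|\le\sum_{u\ge s}\|\chi_u\|$. The sequence $v_t-y_t$ satisfies (8) without the last term, and with $\zeta_t$ replaced by $\zeta_t+Tv_t-T(v_t-y_t)$.

For large $s$, its finite segments are $\epsilon$-paths in $\mathcal K$, and $\|y_t\|\le\delta$. Thus $J_{3\delta}(v;[s,b])\le N$ for all $b$, and $v_t$ converges. This proves (i).

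### D.2 CONVERGENCE OF LEARNING PROCESSES

Assume $(\ast)$, and let $V_t$ be as in (ii), with $\|V_t\|\le D$. Let $\eta_s$ be the supremum of $\|U_t^Z-TZ\|$ over $t\ge s$ and $\|Z\|\le D$. Then $\eta_s\to0$, and we consider only $s$ with $\eta_s\le1$.

Put $A=d(D+\|T0\|+1+6LD)$. Suppose that every state outside $S$ is slow on $I\subset[s,\infty)$. Lemma 1 with $Z=0$ gives $\operatorname{Var}_{2\eta_s}(V|_{X\setminus S};I)\le A$. Hence

$$J_\theta(V|_{X\setminus S};I)\le2A/\theta\qquad\text{if }\theta>0\text{ and }4\eta_s\le\theta. \tag{20}$$

**Lemma 5** *For every $k\le d$ and $\delta>0$, there are $s$ and $N_k$ with the following property. If $I\subset[s,\infty)$ and all states outside some set $S$ of size $k$ are slow on $I$, then $J_\delta(V;I)\le N_k$.*

**Proof:** The case $k=0$ is (20). Let $k\ge1$, and assume the lemma for $k-1$ and every threshold.

Take $\epsilon$ and $N$ from $(\ast)$, for the ball of radius $D+1$ about zero and the threshold $\delta/2$. Put
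$$\theta=\min\{1,\ \delta/4,\ \epsilon/(2\Lambda)\},\qquad\delta'=\theta/(2L).$$
Let $N'$ be the bound given by the induction hypothesis for $\delta'$. Choose $s$ large enough for that hypothesis, and so that $2\eta_s(3N'+4)\le\theta/2$.

Cut $I$ into consecutive disjoint pieces. Start a new piece whenever $V|_{X\setminus S}$ differs by more than $\theta$ from its value at the start of the current piece. By (20), there are at most $2A/\theta$ cuts.

Consider a piece $I'=[a,b]$ with $a<b$, and let $Z_t$ be its $\delta'$-staircase. The induction hypothesis applies to every $S$-round of $I'$. Values of $V$ at successive switches are more than $\delta'$ apart, so each round has at most $N'+1$ switches. By Lemma 2, on $S$,
$$|V_t-W_t|\le L\delta'+2\eta_s(3N'+4)\le\theta.$$

Define $w_t=W_t$ on $S$ and $w_t=V_a$ off $S$. Then $\|w_t-V_t\|\le\theta$, and
$$\|TZ_t-Tw_t\|\le\Lambda(\delta'+\theta)\le\epsilon.$$
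So $w$ is an $\epsilon$-path in the ball of radius $D+1$, with $\lambda_t=1-g_t$ on $S$ and $\lambda_t=0$ elsewhere. It follows that $J_\delta(V;I')\le J_{\delta/2}(w;I')\le N$.

At most one pair of a chain straddles each cut. We may therefore take $N_k=(N+1)(1+2A/\theta)$. Q.E.D.

For $k=d$ the lemma places no slowness condition on $I$, so $V_t$ converges to some $V$. Taking $Z=V$ in (5), and letting $t\to\infty$ and then $a\to\infty$, gives $V=TV$. This proves (ii).

### D.3 NECESSITY

Suppose that $(\ast)$ fails for $\mathcal K$ and $\delta$. For every $n$ there are then $2^{-n}$-paths in $\mathcal K$ with arbitrarily large $J_\delta$. In a sufficiently long chain, two pairs start at values within $2^{-n}$ of each other. We thus obtain a $2^{-n}$-path that starts at some $u_n$, passes through some $w_n$, and ends at some $u_n'$, where
$$\|w_n-u_n\|>\delta,\qquad\|u_n'-u_n\|\le2^{-n}.$$

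After passing to a subsequence and relabeling, we may also assume $\|u_{n+1}-u_n\|\le2^{-n}$. Put $z_n=u_{n-1}'$, so that $\|u_n-z_n\|\le2^{2-n}$.

Join the paths by steps with $\lambda_t=0$ and $\chi_t=u_n-z_n$. The result is a bounded, nonconvergent relaxation. So (i) fails.

To refute (ii), we insert steps that update every state and whose errors cancel in the frozen processes. Discard finitely many $n$, so that $\|w_n-z_n\|\ge\delta/2$. Put $\phi_n(V)=(1-2\|V-z_n\|/\delta)_+$ and
$$\psi_n(V)=\phi_n(V)\big(z_n-Tz_n+n(u_n-z_n)\big)+(1-\phi_n(V))(Tw_n-w_n).$$
The maps $\psi_n$ are uniformly Lipschitz, and they are uniformly bounded by some $\Psi$. Block $n$ of the sequence $T_t$ consists of the following operators, in order.

1. $(1-\frac1n)U+\frac1n(TV+\psi_n(V))$.
2. The operators $(1-\lambda_t)U+\lambda_t(TV+\zeta_t)$ belonging to the path from $u_n$ to $w_n$.
3. $(1-\frac1n)U+\frac1n(TV-\psi_n(V))$.
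4. The corresponding operators for the path from $w_n$ to $u_n'$.

These operators have the form stated in Theorem 4, so they satisfy Conditions 1 and 2 with finite gain. Condition 3 holds because $\sum1/n=\infty$.

Started at $z_n$, process (1) moves to $u_n$ in part 1 and to $w_n$ in part 2. It stays at $w_n$ in part 3 and reaches $z_{n+1}$ in part 4. It is therefore bounded and does not converge.

It remains to check that $T_t$ approximates $T$ everywhere. Fix $Z$ and $x$. Let $E_n$ be the value of $U^Z(x)-TZ(x)$ at the start of block $n$. Let $\pi$ and $\pi'$ be the products of $1-\lambda_t(x)$ over parts 2 and 4, and put $q_n=\pi\pi'(1-1/n)^2$. Composing the four parts gives
$$E_{n+1}=q_nE_n-\frac{\psi_n(Z)(x)}n\,\pi'\big(1-\pi(1-1/n)\big)+\omega_n,\qquad|\omega_n|\le2^{1-n}.$$
Both $\pi'(1-\pi(1-1/n))$ and $1/n$ are at most $1-q_n$. Hence
$$|E_{n+1}|\le q_n|E_n|+(1-q_n)\big(\Psi/n+n2^{1-n}\big).$$
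The last factor tends to zero and $\sum_n(1-q_n)=\infty$, so $E_n\to0$. Within block $n$, the error is at most $|E_n|+2\Psi/n+2^{1-n}$. Thus $U_t^Z\to TZ$, and (ii) fails. This completes the proof of Theorem 4. Q.E.D.
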